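\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb R}
\def\G{\mathbf G}
\def\bD{\boldsymbol\Delta}
\def\bd{\boldsymbol\delta}
\def\B{\mathcal B}
\def\D{\mathcal D}
\def\T{\mathcal T}
\def\F{\mathcal F}
\def\nubar{\overline\nu}

\title{\bf Exact Peak-Gain Robustness Tests for Repeated, Migrating and Arbitrarily Slowly Varying Uncertainty, and a Sharper Bound on $\nu$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\nu$-analysis of Kjellqvist and Doyle rests on an equivalence between robust stability under diagonal time-varying uncertainty and a test on a non-negative matrix. For stable, discrete-time, linear time-invariant plants and linear uncertainty with unrestricted memory, we extend this equivalence to repeated blocks, to gains that move within any compact, downward closed budget, and to arbitrarily slow variation. This proves their conjecture that the upper bound $\nubar$ is exact for a class of norm-bounded uncertainties. For non-repeated blocks we also refine the known upper bounds on $\nu$ by a convex program that is exact on rings, where $\nubar$ is off by the number of nodes.
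\end{abstract}

\section{Introduction}
A stability margin depends on what the uncertainty may do with its gain. Consider the ring
\[
x_i(t+1)=\delta_i x_{i+1}(t),\qquad i=1,\dots,n,\qquad x_{n+1}=x_1.
\]
Kjellqvist and Doyle~\cite{KD} measure a diagonal uncertainty by the sum of the peak gains of its entries, and write $1/\nu$ for the smallest destabilizing size. The ring has $\nu=1/n$, although their convex upper bound is $\nubar=1$. Now let the gain migrate between nodes, and bound only its sum at each instant. A total slightly above one then destabilizes the ring, by following a pulse around it. One might hope to recover the margin $n$ by forcing the migration to be slow. We will see that the margin stays at one, however slow the migration is.

The result underlying $\nu$-analysis, \cite[Theorem~2]{KD}, does not reach this situation. It is an exact test for independent scalar blocks that have fixed gain bounds and may vary arbitrarily fast. Our main result, Theorem~\ref{thm:main}, removes these three restrictions for time-invariant plants and linear uncertainty with unrestricted memory. Blocks may be repeated, the gains may share a budget, and either the gains or the whole impulse responses may be required to vary arbitrarily slowly. In each case the test is necessary and sufficient. Two consequences for non-repeated blocks are:
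\begin{itemize}
\item $1/\nubar$ is the exact stability radius for an explicit norm on the uncertainty. This proves \cite[Conjecture~2]{KD}.
\item Robustness to sufficiently slowly varying blocks of peak gain at most one is equivalent to $\max_{|z|=1}\rho(|\hat G(z)|)<1$, where $\hat G$ is the frequency response and the modulus is entrywise.
\end{itemize}
We then sharpen the inequality $\nu\le\nubar$ of \cite[Theorem~4]{KD}. Theorem~\ref{thm:sharp} finds the largest value of $\nu$ under a geometric bound on the cycle gains. Finally, Theorem~\ref{thm:convex} approximates the test for blocks repeated at most $r$ times within a factor $\sqrt r$ by a convex program. It assumes a finite impulse response, separate gain bounds and arbitrary variation.

Exact structured tests on $\ell_\infty$ go back to Khammash and Pearson~\cite{KP}; see also~\cite{DK}. Like theirs and that of Dahleh and Ohta~\cite{DO}, our destabilizing perturbations replay stored samples. On $\ell_2$, constant scalings are exact for arbitrary variation~\cite{Shamma,MT}, also with repeated blocks~\cite{Paganini}, and frequency-dependent scalings are exact for arbitrarily slow variation~\cite{PT}. We know of no earlier $\ell_\infty$ counterparts of the last two results. The quantity $\rho(|\hat G(z)|)$ is Safonov's bound~\cite{Safonov}, a sufficient test for time-invariant uncertainty. With separate gain bounds and arbitrary variation, our test is a $1$-radius~\cite{Jia,Wang} of matrices multiplied along a graph, as in~\cite{OPJ}.

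The closest work on $\nu$ is by Kjellson and Tegling~\cite{KT}, who transfer a bound of Elsner and Hadeler~\cite{EH} to $\nu$ and ask for tighter scalable bounds. That bound is a special case of Theorem~\ref{thm:sharp}.

\subsection{Outline}
Section~\ref{sec:pre} defines the uncertainty classes and recalls known results. Section~\ref{sec:main} proves the exact tests. Section~\ref{sec:nubar} treats the exactness of $\nubar$ and its refinement, Section~\ref{sec:comp} treats computation, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries and notation}\label{sec:pre}
Signals are indexed by $t=0,1,\dots$ and vanish at negative times. Norms of signals and operators are the $\ell_\infty$ norm and the norm it induces. For a vector or sequence, $|f|_1$ is the sum of the moduli of all entries. The spectral radius is $\rho$, and convolution is $*$.

Throughout, the plant $\G$ is causal, linear and time-invariant, with a real, absolutely summable impulse response $G(s)$. This is the setting of the result in~\cite{DK} on which~\cite{KD} builds. We partition $G(s)$ into blocks $G_{ij}(s)\in\R^{r_i\times r_j}$, $1\le i,j\le n$. We put $\hat G(z)=\sum_sG(s)z^s$, and write $G^N$ for the truncation of $G$ to $s\le N$. The loop formed by $\G$ and $\bD$ is \emph{stable} if $I-\G\bD$ has a causal inverse of finite norm. That norm is the \emph{closed-loop gain}.

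\subsection{Budgets and rates of variation}
The uncertainty is $\bD=\diag(\bd_1I_{r_1},\dots,\bd_nI_{r_n})$, where each $\bd_j$ is specified by a real kernel $h_j$:
\[
(\bd_jx)(t)=\sum_{\tau\ge0}h_j(t,\tau)x(t-\tau),\qquad g_j(t):=\sum_{\tau\ge0}|h_j(t,\tau)|.
\]
We call $g(t)=(g_1(t),\dots,g_n(t))$ the gain at time $t$. A \emph{budget} is a non-empty compact set $\B\subset\R^n_+$ that is downward closed: $0\le b'\le b\in\B$ implies $b'\in\B$. Put $\bar b=\max_{b\in\B}\max_jb_j$. The main examples are the box $\prod_j[0,\bar\delta_j]$ and the simplex $\{b\ge0:\sum_jb_j\le1\}$.

\begin{definition}
Define the rates
\[
v_1(t)=0,\qquad v_2(t)=\max_j|g_j(t+1)-g_j(t)|,\qquad v_3(t)=\max_j|h_j(t+1,\cdot)-h_j(t,\cdot)|_1.
\]
For $c\in\{1,2,3\}$ and $\epsilon>0$, the class $\D_c^\epsilon$ consists of all $\bD$ with $g(t)\in\B$ and $v_c(t)\le\epsilon$ for every $t$.
\end{definition}
Thus $c=1$ allows arbitrary variation, $c=2$ requires slow gains, and $c=3$ requires slow kernels.

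\begin{remark}
Full blocks, repeated or not, are included. A full $m\times m$ block of norm at most $\gamma$ consists of $m^2$ scalar blocks whose gains in each row sum to at most $\gamma$ at each time. The constant matrices that put these scalars in position can be absorbed into $\G$.
\end{remark}

\subsection{Known results for non-repeated blocks}
When all $r_i=1$, the magnitude matrix $M$ has entries $M_{ij}=|G_{ij}|_1$. In our notation, \cite[Theorem~2]{KD} says that the loop is stable for all $\bD\in\D_1^\epsilon$, with the box budget, if and only if $\rho(M\bar\Delta)<1$, where $\bar\Delta=\diag(\bar\delta_j)$. The measure $\nu$, in the form given in \cite[Proposition~2]{KT}, and its upper bound are
\[
\nu(M)=\max\{\rho(\Delta M):\Delta\ge0\text{ diagonal},\ \tr\Delta=1\},\qquad
\nubar(M)=\inf_{d>0}\max_{ij}M_{ij}d_j/d_i.
\]
They satisfy $\nu\le\nubar\le n\nu$, and pure rings attain the factor $n$ \cite[Theorem~4]{KD}. The refinement in~\cite{EH,KT} is
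\begin{equation}\label{eq:EH}
\nu\le(1-\tfrac1n)\nubar+\tfrac1n\max_iM_{ii}.
\end{equation}

\section{Exact tests}\label{sec:main}
Magnitudes cannot decide robustness to repeated blocks. A delay multiplied by $\left[\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right]$ tolerates every bounded $\bd I_2$, since this matrix squares to zero. With the minus signs removed it does not. We therefore replace the magnitude matrix by a map on seminorms.

Let $\phi=(\phi_1,\dots,\phi_n)$, where $\phi_i$ is a seminorm on real row vectors $u$ of length $r_i$. Define
\begin{align}
(\T_1\phi)_i(u)&=\sum_{s\ge0}\max_{b\in\B}\sum_jb_j\,\phi_j(uG_{ij}(s)),\label{eq:T1}\\
(\T_2\phi)_i(u)&=\max_{b\in\B}\sum_{s\ge0}\sum_jb_j\,\phi_j(uG_{ij}(s)).\label{eq:T2}
\end{align}
For $|z|=1$ and seminorms on complex row vectors, define
\begin{equation}\label{eq:F}
(\F_z\phi)_i(u)=\max_{b\in\B}\sum_jb_j\,\phi_j(u\hat G_{ij}(z)).
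\end{equation}

\begin{definition}
For any of these maps $\T$, let $\rho(\T)$ be the infimum of all $\lambda>0$ such that $\T\phi\le\lambda\phi$ for some tuple of norms $\phi$. Put
\[
\mu_1=\rho(\T_1),\qquad\mu_2=\rho(\T_2),\qquad\mu_3=\sup_{|z|=1}\rho(\F_z).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\G$ and the budget $\B$ be as in Section~\ref{sec:pre}, with any block sizes $r_1,\dots,r_n$. For each $c\in\{1,2,3\}$ the following hold.
\begin{enumerate}
\item If $\mu_c<1$, there is an $\epsilon>0$ such that the loop is stable for all $\bD\in\D^\epsilon_c$, with a uniform bound on the closed-loop gain.
\item If $\mu_c\ge1$, then for every $\epsilon>0$ the loop is unstable for some strictly causal $\bD\in\D_c^\epsilon$ with $v_c(t)\to0$.
\end{enumerate}
\end{theorem}

We first express $\mu_c$ as a growth rate, and then prove the two claims in turn.

\subsection{Growth rates}
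We need a time-domain version of~\eqref{eq:F}. For continuous seminorms on absolutely summable sequences $f$ of real row vectors, let
\begin{equation}\label{eq:T3}
(\T_3\phi)_i(f)=\max_{b\in\B}\sum_jb_j\,\phi_j(f*G_{ij}).
\end{equation}
We identify a row vector with the sequence that takes this value at time zero and vanishes afterwards.

All four maps are monotone, positively homogeneous and subadditive in $\phi$. Let $\psi$ be the tuple of norms $|\cdot|_1$, and let $\|\phi\|$ be the least $C$ with $\phi\le C\psi$. By the triangle inequality, $\|\T^k\psi\|$ is the largest value of $(\T^k\psi)_i(u)$ over blocks $i$ and coordinate vectors $u$. For $\T_3$ this also uses that $(\T_3^k\psi)_i(f)$ is unchanged when $f$ is delayed. By induction on $k$, the seminorms $\T_c^k\psi$ depend continuously on $G\in\ell_1$, uniformly on the unit ball.

\begin{lemma}\label{lem:growth}
For $c=1,2,3$ we have $\mu_c=\lim_k\|\T_c^k\psi\|^{1/k}=\inf_{k\ge1}\|\T_c^k\psi\|^{1/k}$.
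\end{lemma}
\begin{proof}
For each of the four maps, $\|\T^k\psi\|$ is submultiplicative in $k$, so the limit exists and equals the infimum.

Let $\T$ be $\T_1$, $\T_2$ or $\F_z$. If $\T\phi\le\lambda\phi$ for a tuple of norms, equivalence of norms gives $\|\T^k\psi\|\le C\lambda^k$. Conversely, if $\|\T^k\psi\|\le\lambda^k$, the norms $\phi=\sum_{l=0}^{k-1}\lambda^{-l}\T^l\psi$ satisfy $\T\phi\le\lambda\phi$. This is the standard construction for joint spectral radii~\cite{RS,Protasov}. It identifies the limit with $\rho(\T)$ and settles $c=1,2$.

For $c=3$, induction gives $(\T_3^k\psi)_i(f)\ge(\F_z^k\psi)_i(\hat f(z))$. Hence the limit is at least $\mu_3$. For the reverse inequality, fix $\lambda>\mu_3$ and define
\[
(\F_{z,N}\phi)_i(u)=\max_{b\in\B}\sum_jb_j\Big[\phi_j(u\hat G^N_{ij}(z))+\sum_{s>N}\phi_j(uG_{ij}(s))\Big].
\]
Each $z_0$ on the circle has a tuple of norms with $\F_{z_0}\phi\le\lambda'\phi$ for some $\lambda'<\lambda$. The same tuple satisfies $\F_{z,N}\phi\le\lambda\phi$ for all $z$ near $z_0$ and all large $N$. By compactness there are $N$ and $C$ such that $\|\F_{z,N}^k\psi\|\le C\lambda^k$ for all $z$ and $k$.

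We claim that, whenever $f$ is supported on $L$ consecutive times,
\begin{equation}\label{eq:fourier}
(\T_3^k\psi)_i(f)\le(L+kN)\int(\F_{z,N}^k\psi)_i(\hat f(z))\,dm(z),
\end{equation}
where $m$ is the uniform probability measure on the circle. For $k=0$, each of the $L$ Fourier coefficients obeys $|f(s)|_1\le\int|\hat f|_1\,dm$. To pass from $k$ to $k+1$, split $f*G_{ij}$ in~\eqref{eq:T3} into $f*G^N_{ij}$ and the sequences $fG_{ij}(s)$ delayed by $s$, for $s>N$. Each piece is supported on at most $L+N$ consecutive times, and a delay multiplies its transform by a scalar of modulus one. Apply the triangle inequality and the induction hypothesis, and move the maximum over $b$ inside the integral. This proves~\eqref{eq:fourier}.

Taking $L=1$ gives $\|\T_3^k\psi\|\le C(1+kN)\lambda^k$, so the limit is at most $\lambda$.
\end{proof}

\subsection{Sufficiency}
\begin{proof}[Proof of Theorem~\ref{thm:main}, first claim]
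Let $y^k=(\G\bD)^kx$, and define
\[
q_k^\epsilon(i,f)=\sup\{|(f*y_i^k)(t)|:\ t\ge0,\ \|x\|\le1,\ \bD\in\D_c^\epsilon\}.
\]
For $c=1,2$ we only use row vectors $f$. With $K=\bar b\|\G\|$ we have $\|y^k\|\le K^k$ and $q_k^\epsilon(i,f)\le K^k|f|_1$. We show by induction that
\begin{equation}\label{eq:q}
\lim_{\epsilon\downarrow0}q_k^\epsilon(i,f)\le(\T_c^k\psi)_i(f).
\end{equation}
The limit exists by monotonicity, and the case $k=0$ is clear. With $f_j=f*G_{ij}$,
\begin{equation}\label{eq:step}
(f*y_i^{k+1})(t)=\sum_j\sum_{s=0}^t\sum_{\tau\ge0}h_j(t-s,\tau)\,f_j(s)\,y_j^k(t-s-\tau).
\end{equation}
Put $\omega(\epsilon)=K^k\sum_{j,s}\min(s\epsilon,2\bar b)\,|f_j(s)|_1$. By dominated convergence, $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$.

For $c=1,2$, the modulus of~\eqref{eq:step} is at most
\[
\sum_{s=0}^t\sum_jg_j(t-s)\,q_k^\epsilon(j,fG_{ij}(s)).
\]
If $c=1$, maximize over $g(t-s)\in\B$ separately for each $s$. If $c=2$, replace $g(t-s)$ by $g(t)$, at a cost of at most $\omega(\epsilon)$, and maximize over $g(t)\in\B$.

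For $c=3$, replace $h_j(t-s,\cdot)$ by $h_j(t,\cdot)$ in~\eqref{eq:step}, again at a cost of at most $\omega(\epsilon)$. What remains is $\sum_{j,\tau}h_j(t,\tau)(f_j*y_j^k)(t-\tau)$, whose modulus is at most $\max_{b\in\B}\sum_jb_jq_k^\epsilon(j,f_j)$.

In all three cases, dominated convergence and the induction hypothesis give~\eqref{eq:q} for $k+1$.

If $\mu_c<1$, Lemma~\ref{lem:growth} gives a $k$ with $\|\T_c^k\psi\|<1$. Applying~\eqref{eq:q} to the finitely many coordinate vectors, we find $\epsilon>0$ and $\theta<1$ such that $\|(\G\bD)^k\|\le\theta$ on $\D_c^\epsilon$. The Neumann series is then a causal inverse of $I-\G\bD$, of norm at most $(1-\theta)^{-1}\sum_{l<k}K^l$.
\end{proof}

\subsection{Necessity}
A repeated block must treat all its channels alike, so it cannot choose their signs separately. Instead, we route different products of plant coefficients to disjoint stretches of the past, where they cannot cancel. Call $\bD$ a \emph{burst} if its kernels $h_j(t,\tau)$ vanish unless $1\le\tau\le t$, and vanish for all large $t$.

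\begin{lemma}\label{lem:tree}
Suppose $G(s)=0$ for $s>N$. For all $c$, $k\ge1$ and $\epsilon>0$, some burst in $\D_c^\epsilon$ has closed-loop gain at least $\|\T_c^k\psi\|$.
\end{lemma}
\begin{proof}
We build a tree of depth $k$ whose nodes carry labels $(i,f)$. The root carries a block and a coordinate vector at which $\|\T_c^k\psi\|$ is attained. For a node $(i,f)$ at depth $l<k$, put $\phi=\T_c^{k-l-1}\psi$ and choose maximizers in the formula for $(\T_c\phi)_i(f)$.
\begin{itemize}
\item For $c=1,2$, call them $b(0),\dots,b(N)$, taken equal if $c=2$. The node has one child for each pair $(j,s)$ with $0\le s\le N$, labelled $(j,b_j(s)fG_{ij}(s))$.
\item For $c=3$, call the maximizer $b$. The node has one child for each $j$, labelled $(j,b_jf*G_{ij})$.
\end{itemize}
The sum of $(\T_c^{k-l}\psi)_i(f)$ over the nodes at depth $l$ is then independent of $l$. Hence
\begin{equation}\label{eq:leaves}
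\sum_{\text{leaves}}|f|_1=\|\T_c^k\psi\|.
\end{equation}

Put $W=(k+1)N$, so that $f$ and $f*G_{ij}$ are supported in $[0,W]$ for every label $(i,f)$. Choose a positive integer $R\ge\bar b/\epsilon$. Give the nodes distinct times that are positive multiples of $W+2R+1$, with each child earlier than its parent. The windows $[t-W-R,\,t+R]$ around these times are disjoint.

For an internal node with time $t$ and each of its children, with time $t'$, prescribe
\begin{align*}
c=1,2:&\quad(\bd_jy)(t-s)=b_j(s)\,y(t')&&\text{for the child }(j,s),\\
c=3:&\quad(\bd_jy)(t-s)=b_j\,y(t'-s)&&\text{for the child $j$ and all }0\le s\le W.
\end{align*}
This fixes the kernels on $[t-N,t]$ or $[t-W,t]$, respectively. During the $R$ steps on either side of that interval, scale the kernel $h_j(\,\cdot\,,\tau)$ at the nearest endpoint linearly down to zero. At all other times, including the windows of the leaves, let the kernels be zero. The result is a burst. Its gains lie in $\B$ because $\B$ is downward closed, and $v_c\le\bar b/R\le\epsilon$.

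For a node $a$ with label $(i,f)$ and time $t$, write $\ell_a(y)=(f*y_i)(t)$. By construction, $\ell_a(\G\bD y)$ is the sum of $\ell_{a'}(y)$ over the children $a'$ of $a$, and is zero for a leaf. So the solution of $y=x+\G\bD y$ satisfies
\[
\ell_{\rm root}(y)=\sum_a\ell_a(x).
\]
The left side is one sample of one coordinate of $y$. The terms on the right involve disjoint sets of times. A suitable $x$ with entries $\pm1$ therefore makes the right side equal to the sum of $|f|_1$ over all nodes, which is at least~\eqref{eq:leaves}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second claim]
Let $\mu_c\ge1$ and $\epsilon>0$. Suppose that all bursts in $\D_c^\epsilon$ have closed-loop gain at most $\Gamma<\infty$. Choose $\eta>0$ with $\eta\Gamma\bar b\|\G\|\le1/4$. For all large $N$, the plant $\G'=(1+\eta)\G^N$ satisfies $\Gamma\bar b\|\G'-\G\|\le1/2$. By a Neumann series, these bursts have closed-loop gain at most $2\Gamma$ with $\G'$. Apply Lemma~\ref{lem:tree} to $\G'$ and let $N\to\infty$ with $k$ fixed. This gives
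\[
(1+\eta)^k\|\T_c^k\psi\|\le2\Gamma\qquad\text{for every }k,
\]
which is impossible because $\|\T_c^k\psi\|\ge\mu_c^k\ge1$ by Lemma~\ref{lem:growth}.

Since $\epsilon$ was arbitrary, for each integer $p\ge1$ there is a burst $\bD_p\in\D_c^{\epsilon/p}$ with closed-loop gain above $p$. Choose a finite horizon within which an input $x_p$ of norm one produces an output above $p$, and at whose last step the kernels of $\bD_p$ vanish. Place these horizons one after another. The resulting $\bD$ is strictly causal. Its kernels vanish on both sides of each junction, so $\bD\in\D_c^\epsilon$ and $v_c(t)\to0$.

Now apply $x_p$, delayed to the start of the $p$th horizon. The loop is at rest until then, and $\G$ is time-invariant, so the output again exceeds $p$. Thus the closed-loop gain is infinite.
\end{proof}

\section{Exactness and refinement of $\nubar$}\label{sec:nubar}
In this section all $r_i=1$. A norm is then $\phi_i(u)=d_i|u|$ with $d_i>0$. Substituting in \eqref{eq:T1}--\eqref{eq:F}, and using the Collatz--Wielandt formula for the box, gives Table~\ref{tab:tests}. Its top left entry is \cite[Theorem~2]{KD}.

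\begin{table}[h]
\centering
\caption{The exact tests for non-repeated blocks.}\label{tab:tests}
\medskip
\begin{tabular}{lll}
\toprule
&Box&Simplex\\
\midrule
Arbitrary variation, $\mu_1$&$\rho(M\bar\Delta)$&$\inf_{d>0}\max_i\sum_s\max_j|G_{ij}(s)|d_j/d_i$\\
Slow gains, $\mu_2$&$\rho(M\bar\Delta)$&$\nubar(M)$\\
Slow kernels, $\mu_3$&$\max_{|z|=1}\rho(|\hat G(z)|\bar\Delta)$&$\sup_{|z|=1}\nubar(|\hat G(z)|)$\\
\bottomrule
\end{tabular}
\end{table}

For the ring in the introduction, all three entries in the right column equal one. In general they differ. With $\hat G_{ij}(z)=z^j$ the simplex gives $\mu_1=n$ and $\mu_2=1$. With $n=1$ and $\hat G(z)=1+z-z^2$ it gives $\mu_2=3$ and $\mu_3=\sqrt5$.

\subsection{A norm for which $\nubar$ is exact}
For a bounded diagonal $\bD$, take the kernels that vanish for $\tau>t$ and define
\[
\|\bD\|_\star=\max\Big\{\sup_t\sum_jg_j(t),\ \ \sup_{W\ge0}\ \limsup_{t\to\infty}\sum_j\max_{0\le s\le W}g_j(t-s)\Big\}.
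\]
This is the maximum of a norm and a seminorm, hence a norm. It adds up peak gains over finite windows, whereas the norm $\sum_j\sup_tg_j(t)$ defining $\nu$ adds them up over all time.

\begin{corollary}[Conjecture 2 of~\cite{KD}]
Let $\gamma>0$. The loop is stable for all diagonal $\bD$ with $\|\bD\|_\star\le\gamma$ if and only if $\gamma\nubar(M)<1$.
\end{corollary}
\begin{proof}
If $\gamma\nubar\ge1$, apply Theorem~\ref{thm:main} with $c=2$ and $\B=\{b\ge0:\sum_jb_j\le\gamma\}$. The destabilizing $\bD$ has $v_2(t)\to0$, so $\|\bD\|_\star\le\gamma$.

If $\gamma\nubar<1$, a diagonal similarity lets us assume $\gamma M_{ij}\le\theta<1$ for all $i,j$. Let $\|\bD\|_\star\le\gamma$. The instantaneous part of $\G\bD$ has absolute row sums at most $\theta$, so $y=x+\G\bD y$ has a unique causal solution, with finite gain on every finite horizon.

The absolute sum of row $(i,t)$ of $\G\bD$ is at most $\sum_j\sum_{s\le t}|G_{ij}(s)|g_j(t-s)$. Splitting this sum at $s=W$ and letting $W\to\infty$ shows that its upper limit in $t$ is at most $\theta$. So all row sums after some time $t_0$ are at most a constant $\theta'<1$. If $C$ is the gain on $[0,t_0]$, the peak $Y$ of $y$ on any finite horizon obeys $Y\le\max\{C\|x\|,\ \|x\|+\theta'Y\}$. Hence the loop is stable.
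\end{proof}

\subsection{A sharp bound from the cycle gains}
Since $\nubar$ is exact for migrating gains, a better bound on $\nu$ must use that the allocation is fixed. We do so through the lengths of the cycles. The \emph{gain} of a cycle through distinct nodes $i_1,\dots,i_k$ is $M_{i_1i_2}\cdots M_{i_ki_1}$.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$, $0\le\sigma\le\beta\le\alpha$ and $\beta>0$. Let $M\in\R_+^{n\times n}$ have diagonal entries at most $\sigma$, and suppose every cycle of length $k\ge2$ has gain at most $\beta\alpha^{k-1}$. Let $E$ have entries $\alpha$ above the diagonal, $\sigma$ on it and $\beta$ below it. Then $\rho(\Delta M)\le\rho(\Delta E)$ for every diagonal $\Delta\ge0$, and
\begin{equation}\label{eq:sharp}
\nu(M)\le\nu(E)=\frac1n\Big(\sigma+\sum_{j=1}^{n-1}\alpha^{j/n}\beta^{1-j/n}\Big).
\end{equation}
The matrix $E$ itself satisfies the hypotheses, so the bound is attained for all $n,\sigma,\beta,\alpha$.
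\end{theorem}

The proof eliminates one node at a time. The next lemma shows that the form of the cycle bound survives elimination.

\begin{lemma}\label{lem:elim}
Let $0<\beta<\alpha$, and suppose every cycle of $M\ge0$ of length $k\ge1$ has gain at most $\beta\alpha^{k-1}$. If $\Delta=\diag(\delta_i)\ge0$ satisfies
\begin{equation}\label{eq:prod}
\prod_{i=1}^n\big(1+(\alpha-\beta)\delta_i\big)<\alpha/\beta,
\end{equation}
then $\rho(\Delta M)<1$.
\end{lemma}
\begin{proof}
Multiply $\alpha$ and $\beta$ by a common factor slightly above one. This preserves~\eqref{eq:prod} and leaves room to make all entries of $M$ positive, so we assume they are. Condition~\eqref{eq:prod} implies $\beta\delta_n<1$, which settles $n=1$. For $n>1$ put
\[
\xi=\frac{\delta_n}{1-\beta\delta_n},\qquad M'_{ij}=M_{ij}+\xi M_{in}M_{nj}\quad(i,j<n),\qquad\alpha'=\alpha(1+\xi\beta),\qquad\beta'=\beta(1+\xi\alpha).
\]
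Then $\alpha'-\beta'=\alpha-\beta$ and $\alpha'/\beta'=(\alpha/\beta)/(1+(\alpha-\beta)\delta_n)$. So $\delta_1,\dots,\delta_{n-1}$ satisfy~\eqref{eq:prod} with $\alpha',\beta'$. We show that $M'$ satisfies the cycle bound with these parameters.

Take a cycle of length $k$ that avoids node $n$, and write its gain in $M$ as $\theta\beta\alpha^{k-1}$ with $0<\theta\le1$. Let $a_1\ge\dots\ge a_k$ be the ratios $M_{in}M_{nj}/M_{ij}$ over its arcs $(i,j)$. Its gain in $M'$ is its gain in $M$ times $\prod_l(1+\xi a_l)$, so we need
\begin{equation}\label{eq:need}
\theta\prod_{l=1}^k(1+\xi a_l)\le(1+\xi\alpha)(1+\xi\beta)^{k-1}.
\end{equation}
Rerouting $m\ge1$ of the arcs through node $n$ gives a closed walk that splits into $m$ cycles of total length $k+m$. Its gain is at most $\beta^m\alpha^k$. Hence
\[
\theta a_1\cdots a_m\le\alpha\beta^{m-1},\qquad m=1,\dots,k.
\]
Choose $A\in(0,a_1]$ with $\prod_l\min(1,A/a_l)=\theta$, and put $x_l=\min(a_l,A)$. Factor by factor, the left side of~\eqref{eq:need} is at most $\prod_l(1+\xi x_l)$.

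Let $p\ge1$ be the number of $l$ with $a_l\ge A$. For $m\ge p$ we have $x_1\cdots x_m=\theta a_1\cdots a_m\le\alpha\beta^{m-1}$. For $m<p$ we have $x_1\cdots x_m=A^m\le(\alpha\beta^{p-1})^{m/p}\le\alpha\beta^{m-1}$. Thus the partial sums of the non-increasing sequence $(\log x_l)$ are bounded by those of $(\log\alpha,\log\beta,\dots,\log\beta)$. By the Tomi\'c--Weyl inequality~\cite{MOA}, the sum of any increasing convex function over the first sequence is at most its sum over the second. The function $t\mapsto\log(1+\xi e^t)$ gives~\eqref{eq:need}.

By induction there is a positive $w\in\R^{n-1}$ with $\delta_i(M'w)_i<w_i$ for all $i<n$. Extend it by a number $w_n$ slightly above $\xi\sum_{j<n}M_{nj}w_j$. Since $M_{nn}\le\beta$, we get $\Delta Mw<w$, and so $\rho(\Delta M)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Every cycle of length at least two uses an entry below the diagonal, so $E$ satisfies the hypotheses. By continuity we may assume $\alpha>\beta$. Put
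\[
\delta_i'=\frac{\delta_i}{1+(\beta-\sigma)\delta_i},\qquad\Delta'=\diag(\delta_i'),\qquad P(\delta)=\prod_i\big(1+(\alpha-\beta)\delta_i'\big).
\]
For any matrix $X$ and vector $w$, the vectors
\begin{equation}\label{eq:signs}
w-\Delta Xw\qquad\text{and}\qquad w-\Delta'\big(X+(\beta-\sigma)I\big)w
\end{equation}
differ by a positive diagonal factor. Lemma~\ref{lem:elim}, applied to $M+(\beta-\sigma)I$ and $\Delta'$, therefore shows that $P(\delta)<\alpha/\beta$ implies $\rho(\Delta M)<1$. The same holds for $E$.

Suppose $P(\delta)=\alpha/\beta$, and let $x_i=\prod_{j>i}(1+(\alpha-\beta)\delta_j')$ for $0\le i\le n$. Telescoping gives $(\alpha-\beta)\sum_{j>i}\delta_j'x_j=x_i-1$. The case $i=0$ gives $\beta\sum_j\delta_j'x_j=1$. Adding these identities, we find $(E+(\beta-\sigma)I)\Delta'x=x$ for $x=(x_1,\dots,x_n)$. By~\eqref{eq:signs}, the non-zero vector $\Delta'x$ is fixed by $\Delta E$. If $P(\delta)>\alpha/\beta$, we can scale $\delta$ down until equality holds. Hence
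\[
\rho(\Delta E)<1\iff P(\delta)<\alpha/\beta\ \implies\ \rho(\Delta M)<1,
\]
and homogeneity in $\Delta$ gives $\rho(\Delta M)\le\rho(\Delta E)$.

Finally, $\log P$ is increasing, concave and symmetric in $\delta$. So the least $\sum_i\delta_i$ with $P(\delta)\ge\alpha/\beta$ occurs when every factor equals $q=(\alpha/\beta)^{1/n}$. There $1/\delta_i=\sigma+\beta(q+\dots+q^{n-1})$, which gives~\eqref{eq:sharp}.
\end{proof}

\begin{corollary}
Let $n\ge2$ and $\sigma=\max_iM_{ii}$. Let $\tilde\nu$ be the infimum of the right side of~\eqref{eq:sharp} over all $\alpha,\beta$ that satisfy the hypotheses of Theorem~\ref{thm:sharp}. Then
\[
\nu\le\tilde\nu\le(1-\tfrac1n)\nubar+\tfrac1n\sigma\le\nubar,
\]
and $\tilde\nu=\nu$ for pure rings, where~\eqref{eq:EH} is off by the factor $n-1$.
\end{corollary}
\begin{proof}
Cycle gains are invariant under diagonal similarity, so a cycle of length $k\ge1$ has gain at most $\nubar^k$. Letting $\alpha=\beta\downarrow\nubar$ gives the inequalities. For a ring of gain $w>0$, take $\beta=w\alpha^{1-n}$ and let $\alpha\to\infty$. The bound tends to $w^{1/n}/n=\rho(M/n)\le\nu$, while $\nubar=w^{1/n}$.
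\end{proof}

\section{Computing the tests}\label{sec:comp}
\subsection{Non-repeated blocks}
For any budget, $\mu_1$, $\mu_2$ and each $\rho(\F_z)$ are infima of convex functions of $\log d$, since they are built from sums and maxima of non-negative multiples of $d_j/d_i$.

Computing $\tilde\nu$ does not require listing cycles. Let $W_k$ be the largest gain of a closed walk of length $k$. The numbers $W_1,\dots,W_n$ are read off the max-times powers of $M$ in $O(n^4)$ operations. A closed walk splits into cycles, so the conditions on $\alpha,\beta$ are equivalent to $0<\beta\le\alpha$ and $W_k\le\beta\alpha^{k-1}$ for $1\le k\le n$. Thus $\tilde\nu$ is the value of a convex program in the two variables $\log\alpha$ and $\log\beta$.

\subsection{Repeated blocks}
In contrast with $\ell_2$, constant scalings are not exact for repeated blocks under arbitrary variation. Take $n=1$, $r_1=2$ and $\B=[0,1]$. Let $G(s)=U^s/3$ for $s=0,1,2$ and $G(s)=0$ otherwise, where $U$ is the rotation by $\pi/3$. The Euclidean norm is fixed by $\T_1$, so $\mu_1=1$. Let a real invertible $D$ have rows $d_1,d_2$, ordered so that $|d_1|_2\ge|d_2|_2$, and let $D^{-1}$ have columns $c_1,c_2$. Since $\sum_{s=0}^2|\cos(\theta+s\pi/3)|\ge\sqrt3$ for all $\theta$, and $d_1c_1=d_2c_2=1$,
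\[
\|D\G D^{-1}\|\ge|d_1|_2\,(|c_1|_2+|c_2|_2)/\sqrt3\ge2/\sqrt3>\mu_1.
\]

We now give a convex bound whose error does not depend on $n$. Assume a box budget and a finite impulse response. For each non-zero matrix $A_e=\bar\delta_jG_{ij}(s)$, draw an arc $e$ from $i$ to $j=j(e)$. Consider weights $p_e>0$ that sum to at most one over the arcs leaving each node. On tuples of symmetric matrices $X_i\in\R^{r_i\times r_i}$, define the linear map
\[
\Phi_p(X)_i=\sum_{e\text{ leaving }i}p_e^{-1}A_eX_{j(e)}A_e^\top,\qquad\text{and put}\qquad\hat\mu=\inf_p\rho(\Phi_p)^{1/2}.
\]

\begin{theorem}\label{thm:convex}
For a box budget and a finite impulse response, $\rho(\Phi_p)$ is convex in $p$, and
\[
\mu_1\le\hat\mu\le\sqrt r\,\mu_1,\qquad r=\max_ir_i.
\]
For each $r$, some plant attains the factor $\sqrt r$.
\end{theorem}
\begin{proof}
For a walk $w$ of length $|w|$, let $A_w$ and $p_w$ be the products along it. Lemma~\ref{lem:growth} gives the first formula below. The map $\Phi_p$ preserves positive semidefiniteness, so its spectral radius is the growth rate of $\sum_i\tr\Phi_p^k(I)_i$, which gives the second:
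\[
\mu_1=\lim_k\Big(\sum_{|w|=k}|A_w|_F\Big)^{1/k},\qquad\rho(\Phi_p)=\lim_k\Big(\sum_{|w|=k}|A_w|_F^2/p_w\Big)^{1/k}.
\]
Here $|\cdot|_F$ is the Frobenius norm. Each $1/p_w$ is log-convex in $p$, and sums and positive powers preserve log-convexity, so the limit is convex. Since $\sum_{|w|=k}p_w\le n$, the Cauchy--Schwarz inequality gives $\mu_1\le\hat\mu$.

For the other inequality it suffices, by homogeneity, to show that $\mu_1<1$ implies $\hat\mu\le\sqrt r$. Let $V_i$ be the multiset of non-zero columns of the matrices $A_w$, over all walks starting at $i$. The empty walk is included and contributes the standard basis. Then $\sum_{v\in V_i}|v|_2<\infty$.

We use Lewis's change of coordinates~\cite{Lewis}. The function $\sum_{v\in V_i}|Dv|_2-\log|\det D|$ tends to infinity as $D$ becomes large or singular, so it has an invertible minimizer $D_i$. Replace each $v\in V_i$ by $D_iv$, and each $A_e$ leaving $i$ by $D_iA_eD_{j(e)}^{-1}$. This preserves $\rho(\Phi_p)$, and stationarity at $D_i$ reads $\sum_{v\in V_i}vv^\top/|v|_2=I$.

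The multiset $V_i$ contains all non-zero $A_ev$ with $e$ leaving $i$ and $v\in V_{j(e)}$. Writing $|A_e|_2$ for the spectral norm, we obtain
\[
I\succeq\sum_{e\text{ leaving }i}\ \sum_{\substack{v\in V_{j(e)}\\A_ev\ne0}}\frac{A_evv^\top A_e^\top}{|A_ev|_2}\succeq\sum_{e\text{ leaving }i}\frac{A_eA_e^\top}{|A_e|_2}.
\]
Taking traces gives $\sum_{e\text{ leaving }i}|A_e|_2\le r$. So $p_e=|A_e|_2/r$ is feasible and $\Phi_p(I)_i\preceq rI$ for all $i$. Hence $\rho(\Phi_p)\le r$.

For sharpness, take $n=1$ and $\bar\delta_1=1$. Let $G(1),\dots,G(r)$ be the projections onto the coordinate axes of $\R^r$, with all other $G(s)$ zero. Then $\T_1\psi=\psi$, so $\mu_1=1$, while $\rho(\Phi_p)=\max_e1/p_e\ge r$.
\end{proof}

Other approximations of the $1$-radius appear in~\cite{JP,OPJ}. The same factor $\sqrt r$ arises for ellipsoidal approximations of the joint spectral radius~\cite{BNT}.

\section{Conclusions}\label{sec:con}
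Replacing the magnitude matrix by a map on norms extends the equivalence behind $\nu$-analysis to repeated blocks, shared budgets and arbitrarily slow variation. It also explains the gap between $\nu$ and $\nubar$: the first is exact for a fixed allocation of gain, and the second for an allocation that migrates arbitrarily slowly. For a fixed allocation, the cycle gains give a bound that refines $\nubar$ and is exact on rings, although we claim no dimension-free ratio between it and $\nu$.

Our tests for slow variation describe the limit $\epsilon\downarrow0$, and our destabilizing perturbations use unbounded delays. We have not determined the exact peak-gain margin at a prescribed positive rate, or under a prescribed bound on the memory of the uncertainty.

\begin{thebibliography}{99}\small
\bibitem{KD} O. Kjellqvist and J. C. Doyle, ``$\nu$-analysis: A new notion of robustness for large systems with structured uncertainties,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.
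\bibitem{KP} M. Khammash and J. B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~36, 1991.
\bibitem{DK} M. A. Dahleh and M. H. Khammash, ``Controller design for plants with structured uncertainty,'' \emph{Automatica}, vol.~29, 1993.
\bibitem{DO} M. A. Dahleh and Y. Ohta, ``A necessary and sufficient condition for robust BIBO stability,'' \emph{Systems Control Lett.}, vol.~11, 1988.
\bibitem{Shamma} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~39, 1994.
\bibitem{MT} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Systems Estim. Control}, vol.~3, 1993.
\bibitem{Paganini} F. Paganini, \emph{Sets and Constraints in the Analysis of Uncertain Systems}, Ph.D. thesis, Caltech, 1996.
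\bibitem{PT} K. Poolla and A. Tikku, ``Robust performance against time-varying structured perturbations,'' \emph{IEEE Trans. Automat. Control}, vol.~40, 1995.
\bibitem{Safonov} M. G. Safonov, ``Stability margins of diagonally perturbed multivariable feedback systems,'' \emph{IEE Proc. D}, vol.~129, 1982.
\bibitem{Jia} R.-Q. Jia, ``Subdivision schemes in $L_p$ spaces,'' \emph{Adv. Comput. Math.}, vol.~3, 1995.
\bibitem{Wang} Y. Wang, ``Two-scale dilation equations and the mean spectral radius,'' \emph{Random Comput. Dynam.}, vol.~4, 1996.
\bibitem{OPJ} M. Ogura, V. M. Preciado and R. M. Jungers, ``Efficient method for computing lower bounds on the $p$-radius of switched linear systems,'' arXiv:1503.03034.
\bibitem{KT} C. Kjellson and E. Tegling, ``Computing robustness to sparse diagonal uncertainty,'' arXiv:2609.14445, 2026.
\bibitem{EH} L. Elsner and K. P. Hadeler, ``Maximizing the spectral radius of a matrix product,'' \emph{Linear Algebra Appl.}, vol.~469, 2015.
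\bibitem{RS} G.-C. Rota and G. Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, 1960.
\bibitem{Protasov} V. Yu. Protasov, ``The generalized joint spectral radius. A geometric approach,'' \emph{Izv. Math.}, vol.~61, 1997.
\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.
\bibitem{Lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol.~63, 1978.
\bibitem{JP} R. M. Jungers and V. Yu. Protasov, ``Fast methods for computing the $p$-radius of matrices,'' \emph{SIAM J. Sci. Comput.}, vol.~33, 2011.
\bibitem{BNT} V. D. Blondel, Y. Nesterov and J. Theys, ``On the accuracy of the ellipsoid norm approximation of the joint spectral radius,'' \emph{Linear Algebra Appl.}, vol.~394, 2005.
\end{thebibliography}
\end{document}
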